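# Learning Directed Acyclic Graphs from a Partial Ordering Can Require as Many Samples as Exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a complete causal ordering, a sparse directed acyclic graph (DAG) with strong edges can be learned from logarithmically many samples. We show that a partial ordering can be exponentially less useful. We consider Gaussian models in which $p$ exposures precede $q$ outcomes, each outcome is adjacent to at most $h$ outcomes, and every exposure–outcome edge satisfies the layering-adjacency-faithfulness condition of Shojaie and Chen with margin $\lambda$. For $q\ge p^6$, the minimax sample size for recovering these edges is of order
$$p+\frac{h\log(eq/h)}{\lambda^2}.$$
This rate is attained by adjusting for all exposures and searching over all small sets of outcomes. No screening method can improve it, even if each outcome has at most one exposure parent. Polynomially many samples remain necessary when the exposures are independent, the margin is constant and the whole graph has degree at most five.

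## 1 Introduction

Learning a DAG is much easier when the causal order of its variables is known, since the problem then becomes a collection of sparse regressions (Shojaie and Michailidis, 2010). In applications one often knows only that a set of exposures $\mathcal X$ precedes a set of outcomes $\mathcal Y$. Shojaie and Chen (2024) proposed to learn the edges from $\mathcal X$ to $\mathcal Y$ by a screening step followed by a search for separating sets. They also introduced a faithfulness condition suited to this task. It asks that the endpoints of each such edge stay dependent given *all* other exposures and any set of other outcomes.

Uniform guarantees require a quantitative form of faithfulness (Robins et al., 2003). The form used by Shojaie and Chen bounds from below every nonzero partial correlation of the above type, for non-adjacent pairs as well as adjacent ones. Conditions of this kind are restrictive (Uhler et al., 2013), and this one fails on a long path along which correlations decay. It is therefore natural to ask whether a margin on the edges alone suffices, in the spirit of adjacency-faithfulness (Ramsey et al., 2006).

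Existing lower bounds suggest that it should. For fixed degree and signal strength, they are logarithmic in the number of variables. This is so for general Bayesian networks (Ghoshal and Honorio, 2017), equal-variance models (Gao et al., 2022; Daskalakis et al., 2025) and non-Gaussian models with feedback (Oh et al., 2026). Closest to our setting, strongly faithful polytrees and polyforests on $N$ nodes have sample complexity of order $\lambda^{-2}\log N$ (Wang et al., 2024; Gao et al., 2025). For undirected Gaussian graphs, a margin on the edges gives a logarithmic rate with no condition on eigenvalues (Misra et al., 2020).

In this paper, we show that a margin on the edges suffices in low dimensions but not in high dimensions, and we determine the minimax rate. To our knowledge, this is the first lower bound polynomial in the dimension for bounded-degree Gaussian DAGs whose target edges have a constant faithfulness margin. The main device is a path of outcomes, each with one randomly placed weak parent, that computes a dense function of the exposures without revealing it. The data then cannot tell which way the path points, and its direction decides whether a strong between-layer edge exists.

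Section 2 formulates the problem and states the rate. Section 3 presents the two constructions behind the lower bound, and Section 4 gives the consequences for screening. Proofs are in Appendix A.

## 2 Learning Between-Layer Edges with a Margin

### 2.1 Problem Formulation

A *model* is a linear structural equation model on $p$ exposures $\mathcal X$ and $q$ outcomes $\mathcal Y$, with independent centered Gaussian errors of positive variance. Its DAG $G$ records the nonzero coefficients and has no edge from $\mathcal Y$ to $\mathcal X$. The target is the set $H$ of edges from $\mathcal X$ to $\mathcal Y$.

A nonsingular centered Gaussian law and an ordering that lists the exposures first define a model, by regressing each variable on its predecessors. We specify our examples in this way.

**Definition 2.1 (Edge margin).** A model has *margin* $\lambda$ if
$$|\rho(X_k,Y_j\mid \mathcal X_{-k}\cup\mathcal Y_T)|\ge\lambda\quad\text{for every }(k\to j)\in H\text{ and every }\mathcal Y_T\subseteq\mathcal Y_{-j}.\tag{1}$$

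Here $\rho$ denotes partial correlation. Condition (1) is Definition 3.4 of Shojaie and Chen (2024) with dependence quantified by $\lambda$.

Let $\mathcal M=\mathcal M(p,q,h,\lambda)$ consist of the models with margin $\lambda$ in which each outcome is adjacent to at most $h$ outcomes. Let $\mathcal M_0\subseteq\mathcal M$ consist of those in which, in addition,

- each outcome has at most one parent in $\mathcal X$;
- each exposure has at most three children in $\mathcal Y$;
- the distribution is faithful to $G$ in the usual sense.

The *sample complexity* $n^*(\cdot)$ of a class is the least $n$ for which some estimator, given $n$ independent observations, has $\mathbb P(\widehat H\ne H)\le1/4$ throughout the class. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.2 Optimality of a Simple Algorithm

The simplest estimator does no screening. It reports $k\to j$ if
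$$|\hat\rho(X_k,Y_j\mid\mathcal X_{-k}\cup\mathcal Y_T)|>\lambda/2\quad\text{for all }T\text{ with }|T|\le h.\tag{2}$$

**Proposition 2.2.** For $p\le q$ and $1\le h<q$, rule (2) gives $n^*(\mathcal M)\lesssim p+\lambda^{-2}h\log(eq/h)$.

Both terms look wasteful. The first ignores any sparsity of $H$, and the second comes from a union bound over conditioning sets. With a complete ordering, each can be avoided.

**Proposition 2.3.** Suppose a complete causal ordering, with the exposures first, is known. On $\mathcal M_0$, the sample complexity is then at most a constant times
$$\min\{\lambda^{-4}(h+1)\log(p+q),\ \ p+q+\lambda^{-2}\log(p+q)\}.$$

Our main result is that neither term can be avoided when only $\mathcal X\prec\mathcal Y$ is known.

**Theorem 2.4.** Let $1\le p\le q$, $14\le h<q$ and $0<\lambda\le1/10$. Then
$$\min(p,q^{1/6})+\frac{h\log(eq/h)}{\lambda^2}\ \lesssim\ n^*(\mathcal M_0)\ \le\ n^*(\mathcal M)\ \lesssim\ p+\frac{h\log(eq/h)}{\lambda^2}.$$
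In particular, rule (2) is minimax optimal up to a constant factor whenever $q\ge p^6$.

For example, take $h=14$, $\lambda=1/10$ and $q=p^6$. Then $O(\log p)$ samples suffice on $\mathcal M_0$ with a complete ordering, while order $p$ are needed with the partial ordering.

## 3 Lower Bounds from Unknown Orderings within a Layer

### 3.1 Encoding a Dependence as an Edge

Both constructions turn a question about two unobserved variables $U,V$ into a question about one edge. Let $(U,V,\mathcal B)$ be a nonsingular centered Gaussian vector, whose *background* part $\mathcal B$ is observed. Independently of it and of each other, let $X_0\sim N(0,\sigma^2)$ and $\eta\sim N(0,\sigma^{-2})$. We also observe the exposure $X_0$ and the three outcomes
$$Y_1=X_0+\eta+U,\qquad Y_2=Y_1+V,\qquad Y_3=Y_2+U.\tag{3}$$
The observed vector is nonsingular, and $U,V$ are linear functions of it. Thus they are not hidden confounders.

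**Lemma 3.1.** Let $S\subseteq\mathcal B$.

(i) For $I\subseteq\{1,2,3\}\setminus\{j\}$, the quantity $|\rho(X_0,Y_j\mid S\cup\mathcal Y_I)|$ depends only on $\sigma$ and on the conditional covariance matrix $\Gamma$ of $(U,V)$ given $S$. It converges as $\sigma\to\infty$, uniformly over compact sets of positive definite $\Gamma$. The limit is $1$ if $|I|\ne1$. If $I=\{i\}$, the limit is the absolute correlation, given $S$, of the following pair.

| $(j,i)$ | $(2,1)$ | $(2,3)$ | $(1,2)$ | $(1,3)$ | $(3,1)$, $(3,2)$ |
|---|---|---|---|---|---|
| pair | $U,\ V$ | $2U+V,\ U$ | $U+V,\ V$ | $2U+V,\ U+V$ | $U,\ U+V$ |

(ii) Suppose $S$ contains all exposures other than $X_0$. Order the variables as $X_0,S,Y_1,Y_2,Y_3,\mathcal B\setminus S$, with the exposures first. Then $X_0$ has no neighbor in $\mathcal B$. If $\operatorname{Cov}(U,V\mid S)=0$, the edge $X_0\to Y_2$ is absent.

We call the pairs in the table other than $(U,V)$ the *side pairs*.

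A model is *admissible* if it meets the graph conditions of $\mathcal M_0$ and satisfies (1) with strict inequality. We use the following form of Le Cam's method.

**Lemma 3.2.** Let a prior $\pi_1$ give mass at least $1-\epsilon_1$ to admissible models containing $X_0\to Y_2$. Let $\pi_0$ give mass at least $1-\epsilon_0$ to admissible models without this edge. If the two resulting laws of the $n$ observations satisfy $\mathrm{TV}+\epsilon_0+\epsilon_1<1/2$, then $n^*(\mathcal M_0)>n$.

### 3.2 The Cost of Adjusting for the First Layer

Each occurrence of $\varepsilon$ below is a new independent standard normal variable. Bold letters denote the $n$ observations of a variable.

Take exposures $X_1,\dots,X_r$ with covariance $\Sigma_X$. Let $L$ be a multiple of $r$, and give each of these exposures a path of noisy copies in the outcome layer:
$$A_g=X_g+a\varepsilon,\qquad W_{g,0}=A_g+a\varepsilon,\qquad W_{g,i}=W_{g,i-1}+\delta\varepsilon\quad(1\le i\le 2L/r).\tag{4}$$
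For $w\in\mathbb R^r$, put
$$F=\sum_g w_gW_{g,0},\qquad K=\sum_g w_g^2\|\mathbf W_{g,0}\|^2.$$
Let $\mathbf D$ denote the observations of $X_g$, $(A_g-X_g)/a$ and $(W_{g,0}-A_g)/a$ for $1\le g\le r$.

The first ingredient is that a dense linear form can look like independent noise. This phenomenon is known in regression, both for independent covariates (Verzelen and Villers, 2010) and for unknown covariance (Verzelen and Gassiat, 2018). We prove the version that we need.

**Lemma 3.3.** Fix $n\ge1$ and consider two cases:

- (a) $r=200n$ and $\bar K=3rn$;
- (b) $r=2000n^2$ and $\bar K=n$.

In each case, there are $a\in(0,1/10]$ and a prior on $(\Sigma_X,w)$ with the following properties.

1. With probability at least $0.98$, we have $a^2\|w\|^2\le1/50$ and $a^2\le\operatorname{Var}(X_g\mid\mathcal X_{-g})$ for $1\le g\le r$.
2. The laws of $(\mathbf D,\mathbf F)$ and $(\mathbf D,\mathbf F')$ are within $0.06$ in total variation, where $\mathbf F'\sim N(0,I_n)$ is independent of $\mathbf D$.
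3. $\mathbb EK\le\bar K$.

In case (b), one can take $\Sigma_X=I$ and $a=1/10$.

A sparse graph cannot contain $F$ as a node with $r$ parents. Adding the terms one at a time would also fail, since the increments would reveal $w$. Instead, we add a very small multiple of a *random* term at each step. This sampling idea comes from Maurey's empirical method (Pisier, 1981). Here it serves to conceal the terms.

Draw $g_1,\dots,g_L$ independently and uniformly from $\{1,\dots,r\}$. These indices are part of the model, so all observations share them. Let $i_t=\min(2L/r,\#\{s\le t:g_s=g_t\})$ and $C_0=0$. The two priors use (4) and the same distribution of $(\Sigma_X,w)$. They differ in the outcomes $C_1,\dots,C_L$:
$$\pi_1:\quad C_t=C_{t-1}+\frac{r\,w_{g_t}}{L}W_{g_t,i_t}+\frac{\varepsilon}{\sqrt L},\tag{5}$$
$$\pi_0:\quad C_t=C_{t-1}+\frac{F'}{L}+\frac{\varepsilon}{\sqrt L}.\tag{6}$$
Here $F'\sim N(0,1)$ is independent of all other sources of randomness. Under both priors, we attach (3) by setting
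$$R=\frac{C_L}{2}+\frac{\varepsilon}{\sqrt2},\qquad Q=\varepsilon,\qquad U=Q+R,\qquad V=Q-R.\tag{7}$$

Under (6), the sequence $(C_t)$ is a Markov chain, so it can be directed away from $Y_1,Y_2,Y_3$ with no latent node. Moreover $U$ and $V$ are independent, so $X_0\to Y_2$ is absent.

Under (5), the exposures explain a constant fraction of the variance of $C_L$. Adjusting for them makes $U$ and $V$ positively correlated, whatever other background variables are adjusted for. Hence $X_0\to Y_2$ is present with a constant margin. For large $L$, the two situations produce nearly the same data.

**Theorem 3.4.** There are absolute constants $c_0<\infty$ and $M<1$ such that the following hold for $n\ge1$, $h\ge5$ and $\lambda\le1/10$.

(a) If $p\ge c_0n$ and $q\ge c_0n^6$, then $n^*(\mathcal M_0)>n$.

(b) If $p\ge c_0n^2$ and $q\ge c_0n^6$, then $n^*>n$ even on the subclass of $\mathcal M_0$ in which the exposures are independent, $G$ has degree at most five, and $|\rho(X_k,Y_j\mid\mathcal X_{-k}\cup\mathcal Y_T)|\le M$ for all $k,j,T$.

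### 3.3 The Cost of Searching the Second Layer

The second construction needs only the exposure $X_0$. It provides many conditioning sets that nearly separate $X_0$ from $Y_2$, with residuals that are typically almost orthogonal. Any one of these sets can be turned into an exact separator by a small change in the distribution.

Let $b=\lfloor(h-8)/6\rfloor$ and $m=\lfloor(q-3)/(6b)\rfloor$. Take independent $F_1,F_2\sim N(0,v)$, and use (3) with
$$U=F_1+\lambda F_2,\qquad V=\lambda F_1+F_2.$$
Put $C_{s,0}=F_s$ for $s=1,2$. The background consists of the outcomes
$$C_{s,t}=C_{s,t-1}+\delta\varepsilon,\qquad Z^+_{s,t}=C_{s,t}+e_{s,t},\qquad Z^-_{s,t}=C_{s,t}-e_{s,t}+\delta\varepsilon\qquad(1\le t\le bm),\tag{8}$$
where the $e_{s,t}$ are independent standard normal variables. Call this law $P_1$.

Split each of the two chains into $b$ blocks of length $m$. A *selection* $T$ picks one of the $2m$ variables $Z^\pm_{s,t}$ in each block, and $Z_T$ denotes the $2b$ variables picked. Let $\sigma_1\xi_T$ and $\sigma_2\zeta_T$ be the residuals of $F_1$ and $F_2$ on $Z_T$, where $\sigma_1,\sigma_2>0$ are their standard deviations. Under $P_1$, the variables $\xi_T,\zeta_T$ are independent standard normals. Define $P_T$ by
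$$\frac{dP_T}{dP_1}=\frac{\phi_{-\gamma_T}(\xi_T,\zeta_T)}{\phi_0(\xi_T,\zeta_T)},\qquad\gamma_T=\frac{\lambda(\sigma_1^2+\sigma_2^2)}{(1+\lambda^2)\sigma_1\sigma_2},\tag{9}$$
where $\phi_\gamma$ is the standard bivariate normal density with correlation $\gamma$. We will choose $\delta$ and $v$ so that $\gamma_T\le2\lambda$.

Under $P_T$, the variables $U$ and $V$ are independent given $Z_T$. We show that every $P_T$ is admissible for a suitable ordering, and that their mixture is close to $P_1$.

**Theorem 3.5.** For $p\ge1$, $14\le h<q$ and $0<\lambda\le1/10$,
$$n^*(\mathcal M_0)>\frac{b\log(1+m/8)}{12\lambda^2}\gtrsim\frac{h\log(eq/h)}{\lambda^2}.$$

## 4 Consequences for Screening

### 4.1 Screening in Low Dimensions

Assumption 4.3 of Shojaie and Chen (2024) has three parts: a lower bound for adjacent pairs, a lower bound for the nonzero partial correlations of non-adjacent pairs, and an upper bound $M<1$. Proposition 2.2 shows that the first part alone suffices for recovery once $n$ exceeds a constant multiple of $p+\lambda^{-2}h\log(eq/h)$.

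Theorem 3.5 shows that the union bound over conditioning sets is then sharp. This step is also the basis of the analysis of the PC algorithm by Kalisch and Bühlmann (2007). For instance, let $p=1$, $h\asymp q$ and $\lambda\le q^{-1/2}$. The partial ordering requires order $q/\lambda^2$ samples, whereas $O(\lambda^{-2}\log q)$ suffice with a complete ordering.

### 4.2 Screening in High Dimensions

Take $p\asymp n^2$ and $q\asymp n^6$ in Theorem 3.4(b). The Markov blankets have bounded size, so these models satisfy the sparsity and dimension conditions of the lasso screening result in Shojaie and Chen (2024, Proposition 4.7). They also satisfy the upper bound $M$.

For each $n$, the admissible models used in the proof lie in a compact family of nonsingular covariance matrices. Multiplying all variables by one large number therefore gives any required lower bound on eigenvalues and conditional variances, and changes no partial correlation.

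The only remaining hypothesis is the lower bound for *non-adjacent* pairs. It cannot be dropped from the high-dimensional theory, whatever methods are used for screening and searching.

The obstruction is specific to conditions that adjust for the whole first layer. Suppose each outcome has at most $d$ parents, and the edges of $H$ have margin $\lambda$ given *every* set of at most $d$ other variables. Applying rule (2) to those sets needs only $O(\lambda^{-2}d\log(p+q))$ samples, by the proof of Proposition 2.2.

## 5 Discussion

Layering-adjacency-faithfulness identifies the between-layer edges. Its quantitative form, however, refers to a regression on all exposures, and our results show that sparsity of the graph does not let an estimator avoid the cost of that regression. With a margin on the edges alone, the exhaustive rule (2) is optimal in sample size when $q\ge p^6$.

Our lower bounds concern condition (1), and do not contradict guarantees proved under the whole of Assumption 4.3. The examples have weak within-layer edges and large condition numbers. By Proposition 2.3, neither feature is an obstacle when the ordering is complete. We have not determined the rate under a bounded condition number. The bounds in Theorem 2.4 also need not match when $q<p^6$, and we have not tried to optimize this exponent.

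## A Proofs

Throughout, $c>0$ is an absolute constant. A construction with fewer than $p$ exposures or $q$ outcomes is padded with independent isolated variables.

### A.1 Proof of Results in Section 2

**Proof of Proposition 2.2.** If $k\to j$ is absent, the partial correlation in (1) vanishes when $T$ is the set of outcome parents of $Y_j$. This follows from the Markov property, since no exposure descends from $Y_j$. Hence (2) is correct whenever all its estimates have error less than $\lambda/2$.

A sample partial correlation given $s$ variables is distributed as the sample correlation of $n-s$ Gaussian pairs with the same population value (Fisher, 1924). Standardize these pairs. By Bernstein's inequality, their three empirical second moments are within $\lambda/8$ of their means, except with probability $6e^{-c(n-s)\lambda^2}$. The error in the correlation is then at most $(\lambda/4)/(1-\lambda/8)<\lambda/2$.

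There are at most $pq(eq/h)^h$ estimates, each with $s\le p+h$. A union bound finishes the proof, since $\log p\le\log q\le h\log(eq/h)$. ∎

**Proof of Proposition 2.3.** For the second bound, apply the preceding argument with one set $T$ for each $j$, namely the outcomes that precede $Y_j$.

For the first bound, regress each $Y_j$ on every set of at most $h+1$ predecessors. By chi-squared concentration and a union bound, the stated sample size makes all unbiased estimates of residual variance accurate to a factor $1\pm\lambda^2/8$, with probability at least $3/4$.

The smallest population residual variance is the error variance $\omega_j$ of $Y_j$. If $k\to j$ is absent, it is attained without $X_k$. If $k\to j$ is present, (1) shows that every regression on predecessors that omits $X_k$ has residual variance at least $\omega_j/(1-\lambda^2)$.

Divide the smallest estimate without $X_k$ by the smallest estimate overall. This ratio is below $1+\lambda^2/2$ in the first case and at least $1+3\lambda^2/4$ in the second, so it determines the edge. ∎

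**Proof of Theorem 2.4.** Combine Proposition 2.2 with Theorems 3.4(a) and 3.5. The larger of two lower bounds is at least half their sum. ∎

### A.2 Proof of Results in Section 3.1

**Proof of Lemma 3.1.** (i) Condition on $S$. This replaces the covariance of $(U,V)$ by $\Gamma$ and leaves $(X_0,\eta)$ independent of $(U,V)$. Write $Y_i=X_0+\eta+\ell_i$, where $\ell_1=U$, $\ell_2=U+V$ and $\ell_3=2U+V$. The case $I=\varnothing$ is immediate.

Now condition also on $Y_i$. Its variance diverges, while its covariance with $(\eta,U,V)$ stays bounded. Hence the conditional covariance of $(\eta,U,V)$ tends to $\operatorname{diag}(0,\Gamma)$. Since
$$X_0=Y_i-\eta-\ell_i,\qquad Y_j=Y_i+(\ell_j-\ell_i),$$
the limit for $I=\{i\}$ is the absolute correlation of $\ell_i$ and $\ell_j-\ell_i$. This gives the table.

For $I=\{i,i'\}$, we condition further on $\ell_{i'}-\ell_i$. In the limit, this leaves a one-dimensional space of residuals. The residuals of $\ell_i$ and $\ell_j-\ell_i$ are nonzero, because no three of $0,\ell_1,\ell_2,\ell_3$ are collinear. The limit is therefore $1$. All limiting variances used here are bounded below on compact sets of $\Gamma$, which gives uniformity.

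(ii) The variables in $S$ are independent of $X_0$. For a later background variable, the predecessors are an invertible linear function of $X_0,\eta,U,V$ and the earlier background. Its regression does not involve $(X_0,\eta)$. Since $U=Y_3-Y_2$ and $V=Y_2-Y_1$, it has no parent $X_0$.

Finally, suppose $\operatorname{Cov}(U,V\mid S)=0$. Then $\mathbb E[Y_2\mid X_0,S,Y_1]=Y_1+\mathbb E[V\mid S]$, which does not involve $X_0$. ∎

**Proof of Lemma 3.2.** Suppose an estimator has error at most $1/4$ on $\mathcal M_0$ with $n$ observations. For a fixed DAG, the unfaithful parameters have measure zero (Spirtes et al., 2001). So each admissible model is a limit of members of $\mathcal M_0$ with the same DAG. The laws converge in total variation, and the error bound extends to admissible models.

The test that checks whether $X_0\to Y_2$ belongs to $\widehat H$ then has error probabilities summing to at most $1/2+\epsilon_0+\epsilon_1$. For every test, this sum is at least $1-\mathrm{TV}$, a contradiction. ∎

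The same proof applies to subclasses defined by further graph conditions and by bounds on partial correlations, provided the models in the priors satisfy those bounds strictly.

### A.3 Proof of Results in Section 3.2

**Proof of Lemma 3.3.** *Case (a).* Draw $\theta\sim N(0,I_{r-1})$. Let $X_1,\dots,X_{r-1},\xi$ be independent standard normal variables, and set
$$X_r=\sum_{g<r}\theta_gX_g+\xi,\qquad w=(-\theta,1).$$
Property 1 holds for all small $a$, since the prior does not depend on $a$. Property 3 holds because
$$\mathbb EK=(r-1)n(1+2a^2)+n(r+2a^2)\le3rn.$$

For property 2, let $\mathbf x$ be the $n\times(r-1)$ data matrix of the first $r-1$ exposures, and put $\Psi=\mathbf x\mathbf x^\top$. Condition on $\mathbf x$ and on the standardized errors in $\mathbf D$. Then $(\mathbf X_r,\mathbf F)$ is a linear function of the Gaussian vector $(\theta,\boldsymbol\xi)$. Its covariance is continuous in $a$, and almost surely nonsingular at $a=0$. By dominated convergence, it suffices to bound the distance by $0.04$ at $a=0$.

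At $a=0$ we have $\mathbf F=\boldsymbol\xi$, which is standard normal and independent of $\mathbf x$. Given $\mathbf F$, the law of $\mathbf X_r$ is $N(\mathbf F,\Psi)$. Given $\mathbf F'$, it is $N(0,\Psi+I)$. The Kullback–Leibler divergence between the joint laws is therefore
$$\tfrac12\,\mathbb E\Big[\operatorname{tr}\big((\Psi+I)^{-1}\Psi\big)+\operatorname{tr}(\Psi+I)^{-1}-n+\log\det(I+\Psi^{-1})\Big].$$
The first three terms sum to zero. By the formula for the mean of an inverse Wishart matrix, what remains is at most
$$\tfrac12\,\mathbb E\operatorname{tr}\Psi^{-1}=\frac{n}{2(r-n-2)}\le\frac1{394}.$$
Pinsker's inequality gives a distance below $0.04$.

*Case (b).* Here $\operatorname{Var}W_{g,0}=1.02$. Draw $w\sim N(0,I/(1.02r))$. Then $\mathbb EK=n$, and Chebyshev's inequality gives $\mathbb P(\|w\|^2>2)\le2/r$. This proves properties 1 and 3.

Given $\mathbf D$, we have $\mathbf F\sim N(0,\Phi)$, where $r\Phi$ is a standard $n\times n$ Wishart matrix with $r$ degrees of freedom. Thus $\mathbb E\|\Phi-I\|_F^2=n(n+1)/r\le10^{-3}$. Property 2 follows from the bound $\mathrm{TV}(N(0,\Phi),N(0,I))\le\frac32\|\Phi-I\|_F$ (Devroye et al., 2018, Theorem 1.1). ∎

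**Proof of Theorem 3.4.** Use the corresponding case of Lemma 3.3, and set
$$K_0=20\bar K,\qquad L=100r^2K_0^2.$$
There are $r+1$ exposures and $2r+3L+3\lesssim n^6$ outcomes.

Let $N_g=\#\{t:g_t=g\}$. By Chebyshev's inequality, $\max_gN_g\le2L/r$ except with probability $r^2/L\le0.01$. Call a draw from either prior *good* if this bound and property 1 both hold. Good draws have probability at least $0.97$. Steps 1–3 show that they are admissible, and Step 4 compares the two mixtures.

*Step 1: the graphs.* Under $\pi_1$, list the exposures, then the variables (4) along their paths, then $C_1,\dots,C_L,Y_1,Y_2,Y_3$. For a good draw, each $W_{g,i}$ is a parent of at most one $C_t$. The only background parent of $Y_1,Y_2,Y_3$ is $C_L$.

Under $\pi_0$, list the exposures, then the variables (4), then $Y_1,Y_2,Y_3,C_L,\dots,C_1$. Here $\operatorname{Var}C_L=2$, so $\operatorname{Var}R=1$ and $\operatorname{Cov}(U,V)=0$. Also, $(U,V)$ and the $C_t$ are independent of the exposures and of (4). By Lemma 3.1(ii), the edge $X_0\to Y_2$ is absent, and the parents of $C_L$ are among $Y_1,Y_2,Y_3$.

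For $t<L$, consider $C_t-\frac{t}{t+1}C_{t+1}$ under $\pi_0$. It does not involve $F'$, and it is a combination of the first $t+1$ errors in (6) with coefficients summing to zero. It is thus independent of $C_{t+1},\dots,C_L$ and of all other predecessors of $C_t$. So the only parent of $C_t$ is $C_{t+1}$.

Under both priors, every outcome has at most five neighbors. The between-layer edges are the $X_g\to A_g$ and edges from $X_0$ to $Y_1,Y_2,Y_3$. The graph conditions follow, including those of part (b).

*Step 2: the edges $X_g\to A_g$.* Given the exposures and $A_g$, the law of the other outcomes does not depend on $X_g$. It depends on $A_g$ only through $W_{g,0}\sim N(A_g,a^2)$. Hence any set $\mathcal Y_T$ of them carries Fisher information $\iota\le a^{-2}$ about $A_g$.

Put $\kappa=1/\operatorname{Var}(X_g\mid\mathcal X_{-g})\le a^{-2}$. The precision matrix of $(X_g,A_g)$ given $\mathcal X_{-g}\cup\mathcal Y_T$ is
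$$\begin{pmatrix}\kappa+a^{-2}&-a^{-2}\\-a^{-2}&a^{-2}+\iota\end{pmatrix}.$$
The squared partial correlation is $[(1+\kappa a^2)(1+\iota a^2)]^{-1}\ge1/4$.

*Step 3: the edges out of $X_0$.* Let $S\subseteq\mathcal B$ contain $X_1,\dots,X_r$, and put
$$\tau=\operatorname{Var}(R\mid S)=\tfrac12+\tfrac14\operatorname{Var}(C_L\mid S).$$
Given $S$, the variables $U,V$ have common variance $1+\tau$ and correlation $(1-\tau)/(1+\tau)$. Under $\pi_0$, we have $\tau\in[1/2,1]$. Under $\pi_1$,
$$\operatorname{Var}(C_L\mid X_1,\dots,X_r)=1+2a^2\sum_g\Big(\frac{rw_gN_g}{L}\Big)^2+O(\delta^2)\le1+8a^2\|w\|^2+O(\delta^2).$$
For fixed $n$ and $a$, the remainder is uniform over good draws, because $\|w\|$ is bounded. For small $\delta$, the variance is thus at most $6/5$. Then $\tau\le4/5$, and the correlation of $U$ and $V$ is at least $1/9$.

Under both priors, the residuals of $U$ and $V$ form an angle of at most $\pi/2$, which the residual of $U+V$ bisects. Each side pair lies within one half of this angle, so its correlation is at least $1/\sqrt2$.

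The matrices $\Gamma$ range over a fixed compact set. By Lemma 3.1(i), we can take $\sigma$ to be an absolute constant such that every edge out of $X_0$ has margin greater than $1/10$. Under $\pi_1$, the bound applies to $Y_2$ given its other predecessors, so $X_0\to Y_2$ is present.

For part (b), the exposures are independent, and so
$$1-\rho^2(X_k,Y_j\mid\mathcal X_{-k}\cup\mathcal Y_T)\ge\frac{\operatorname{Var}(X_k\mid\mathcal X_{-k}\cup\mathcal Y)}{\operatorname{Var}X_k}.$$
The right side equals $1/101$ for $1\le k\le r$, and $1/(1+\sigma^4)$ for $k=0$. This gives a strict bound by an absolute $M<1$.

*Step 4: the distance between the mixtures.* We use the full priors, without restricting to good draws. The variables $X_0,Y_1,Y_2,Y_3$ are generated from $C_L$ in the same way under both priors, so we may discard them. The remaining data are equivalent to three objects:

- $\mathbf D$;
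- the standardized copy errors $(\mathbf W_{g,i}-\mathbf W_{g,i-1})/\delta$;
- the increments $\Delta_t=\sqrt L(\mathbf C_t-\mathbf C_{t-1})\in\mathbb R^n$.

We pass from $\pi_1$ to $\pi_0$ in three moves.

First, replace $W_{g_t,i_t}$ by $W_{g_t,0}$ in (5). Given the parameters and the other data, the increments are Gaussian with identity covariance, and the change in their means tends to zero with $\delta$. By dominated convergence, this move costs at most $0.01$ for small $\delta$. The copy errors are now independent of everything else, as they are under $\pi_0$, so we discard them.

Second, condition on $(\Sigma_X,w,\mathbf D)$ and average over $g_1,\dots,g_L$. The increments are then independent, each with law
$$\frac1r\sum_gN(\mu_g,I_n),\qquad\mu_g=\frac{rw_g\mathbf W_{g,0}}{\sqrt L}.$$
We replace this law by $N(\bar\mu,I_n)$, where $\bar\mu=r^{-1}\sum_g\mu_g=\mathbf F/\sqrt L$.

By Markov's inequality, $K\le K_0$ with probability at least $0.95$. On this event, the vectors $\nu_g=\mu_g-\bar\mu$ satisfy
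$$\sum_g\nu_g=0,\qquad\max_g\|\nu_g\|^2\le\frac{4r^2K}{L}\le1,\qquad\frac1r\sum_g\|\nu_g\|^2\le\frac{rK}{L}.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, the chi-squared divergence for one increment is
$$\frac1{r^2}\sum_{g,g'}e^{\langle\nu_g,\nu_{g'}\rangle}-1\le\frac1{r^2}\sum_{g,g'}\langle\nu_g,\nu_{g'}\rangle^2\le\Big(\frac{rK}{L}\Big)^2.$$
The Kullback–Leibler divergence for all $L$ increments is thus at most $r^2K_0^2/L=1/100$. By Pinsker's inequality, this move costs at most $0.05+0.071$.

Third, the increments are now independent $N(\mathbf F/\sqrt L,I_n)$ vectors given $(\mathbf D,\mathbf F)$. Under $\pi_0$, they are generated by the same rule from $(\mathbf D,\mathbf F')$. By property 2, replacing $\mathbf F$ by $\mathbf F'$ costs at most $0.06$.

The total distance is less than $0.2$, and Lemma 3.2 applies with $\epsilon_0=\epsilon_1=0.03$. ∎

### A.4 Proof of Results in Section 3.3

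**Proof of Theorem 3.5.** The construction uses $3+6bm\le q$ outcomes. Fix an integer $n$ with $12n\lambda^2\le bu$, where $u=\log(1+m/8)$.

Let $\delta\to0$ and then $v\to\infty$. The residual of $F_s$ on $Z_T$ tends to $-b^{-1}\sum\pm e_{s,t}$, where the sum runs over the selected positions in chain $s$, with their signs. Therefore $\sigma_1^2,\sigma_2^2\to1/b$, and
$$\gamma_T\to\gamma:=\frac{2\lambda}{1+\lambda^2}\in(\lambda,2\lambda).$$
There are finitely many selections, so we may assume that $\gamma_T\le2\lambda$ for all of them.

Complete $(\xi_T,\zeta_T)$ to an orthonormal basis of the linear forms under $P_1$. The variables $Z_T,X_0,\eta$ lie in the span of the other basis elements. The change (9) alters only the correlation of $\xi_T$ and $\zeta_T$, from $0$ to $-\gamma_T$. Hence $P_T$ is again of the form considered in Section 3.1, and
$$\operatorname{Cov}_{P_T}(U,V\mid Z_T)=\lambda(\sigma_1^2+\sigma_2^2)-\gamma_T(1+\lambda^2)\sigma_1\sigma_2=0.$$
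The covariance matrices of $P_1$ and $P_T$ also satisfy
$$(1-2\lambda)\Sigma_1\preceq\Sigma_T\preceq(1+2\lambda)\Sigma_1.\tag{10}$$

*Step 1: the graphs.* For $P_1$, list $X_0,Y_1,Y_2,Y_3$, then the chains in increasing order, then the $Z^+_{s,t}$, then the $Z^-_{s,t}$. Every degree is at most six.

For $P_T$, let $\mathcal K$ consist of $Y_1,Y_2,Y_3,C_{1,1},C_{2,1}$, together with $C_{s,t},Z^+_{s,t},Z^-_{s,t}$ at each selected position. Then $|\mathcal K|\le6b+5$. Begin the ordering with $X_0,Z_T,Y_1,Y_2,Y_3$ and the rest of $\mathcal K$. By Lemma 3.1(ii), the children of $X_0$ are among $Y_1,Y_3$.

The ratio (9) is a function of $\mathcal K$. So the conditional law of the remaining variables given $\mathcal K\cup\{X_0\}$ is the same as under $P_1$. Each chain splits into independent random walk bridges between consecutive members of $\mathcal K$, followed by a free final segment.

List each bridge alternately from its two ends, moving inward. Each new vertex then has two parents, the nearest listed vertices on either side. Each vertex, including the two endpoints, gains at most two children in that bridge. List the final segments in increasing order, and then the remaining $Z^+_{s,t}$ and $Z^-_{s,t}$.

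A vertex outside $\mathcal K$ now has degree at most six. A vertex of $\mathcal K$ has at most four outcome neighbors outside $\mathcal K$. All within-layer degrees are therefore at most $6b+8\le h$.

*Step 2: the margins.* Under $P_1$, the variables $F_1,F_2$ are independent given any $S\subseteq\mathcal B$. Call their conditional variances $v_1,v_2$. For slopes $x,y>0$, the conditional correlation of $F_1+xF_2$ and $F_1+yF_2$ is
$$\frac{v_1+xyv_2}{\sqrt{(v_1+xyv_2)^2+(x-y)^2v_1v_2}}\ge\frac{2\sqrt{xy}}{x+y},$$
because $(v_1+xyv_2)^2\ge4xyv_1v_2$.

The slopes of $U$ and $V$ are $\lambda$ and $1/\lambda$, so their correlation is at least $\gamma>\lambda$. The slope of $U+V$ is $1$, and that of $2U+V$ lies in $[\lambda,1]$. In each side pair, the ratio of the slopes is thus at most $1/\lambda$, and the correlation is at least $2\sqrt\lambda/(1+\lambda)\ge5\lambda$.

Schur complements are monotone, so (10) also holds for conditional covariance matrices. Under $P_T$, each side pair therefore has correlation at least $(5\lambda-2\lambda)/(1+2\lambda)>\lambda$. The pair $(U,V)$ plays no role under $P_T$, since $X_0\to Y_2$ is absent.

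Once $\delta$ and $v$ are fixed, only finitely many matrices $\Gamma$ occur. By Lemma 3.1(i), a large $\sigma$ makes $P_1$ and all the $P_T$ admissible, with $X_0\to Y_2$ present under $P_1$.

*Step 3: the distance to the mixture.* This is a second moment calculation of the kind used for detecting sparse principal components (Cai et al., 2015). It does not depend on $\sigma$.

Let $T,T'$ be independent uniform selections, and put
$$\alpha=\mathbb E_{P_1}[\xi_T\xi_{T'}],\qquad\beta=\mathbb E_{P_1}[\zeta_T\zeta_{T'}].$$
Mehler's formula expands (9) as $\sum_{i\ge0}(-\gamma_T)^i\psi_i(\xi_T)\psi_i(\zeta_T)$, where the $\psi_i$ are the orthonormal Hermite polynomials. Under $P_1$, the pair $(\xi_T,\xi_{T'})$ is independent of $(\zeta_T,\zeta_{T'})$. The chi-squared divergence of the mixture of the $P_T^{\otimes n}$ from $P_1^{\otimes n}$ therefore satisfies
$$1+\chi^2=\mathbb E\,(1-\gamma_T\gamma_{T'}\alpha\beta)^{-n}.\tag{11}$$

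This is a finite average, so we can pass to the limit in $\delta$ and $v$. In the limit, $\alpha$ and $\beta$ are independent copies of $b^{-1}\sum_{i\le b}J_i$. Here the $J_i$ are independent, equal to $\pm1$ with probability $1/(2m)$ each, and zero otherwise.

For $|x|\le1/2$ and $z=\operatorname{artanh}|x|$,
$$\tfrac12\big[(1-x)^{-n}+(1+x)^{-n}\big]=\cosh^n(z)\cosh(nz)\le\cosh(2nz)\le\cosh(3nx).$$
Now $\alpha\beta$ is symmetric and $3n\gamma^2\le bu$. Hence the limit of (11) is at most $\mathbb E\cosh(bu\alpha\beta)=\mathbb Ee^{bu\alpha\beta}$.

Since $|\beta|\le1$, we have $\cosh(u\beta)-1\le\beta^2(\cosh u-1)\le\beta^2m/8$. It follows that
$$\mathbb E\big[e^{bu\alpha\beta}\mid\beta\big]=\Big(1+\frac{\cosh(u\beta)-1}{m}\Big)^b\le e^{b\beta^2/8}.$$
With $N$ an independent standard normal variable, Hoeffding's lemma gives
$$\mathbb Ee^{b\beta^2/8}=\mathbb Ee^{\sqrt b\,\beta N/2}\le\mathbb Ee^{N^2/8}=\sqrt{4/3}.$$

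We can therefore fix $\delta$ and $v$ so that $\chi^2\le1/4$, which gives $\mathrm{TV}\le1/4$. Lemma 3.2 yields $n^*(\mathcal M_0)>n$. Taking the largest permitted $n$ proves the first inequality of the theorem. The second follows from $b\ge h/19$ and $m\ge\max\{1,q/(2h)\}$. ∎
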